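\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\pick}{\mathrm{pick}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}

\title{The Price of Disjointness in Range Sums\\ and Approximate Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums over many subsets can be assembled from overlapping pieces when addition is idempotent, but in general the pieces must be disjoint. We determine the worst-case cost of this requirement up to a logarithmic factor. A randomized construction gives $n$ subsets of $n$ elements whose disjunctions take $O(n)$ OR gates, but whose sums take $\Omega(n^2/\log^2 n)$ additions, even with arbitrary nonnegative coefficients. The best earlier bound we know of for such a family is $\Omega(n^{3/2}/\log^2 n)$, and $O(n^2/\log n)$ additions always suffice. Our bound tolerates a small constant fraction of errors, which lets us apply it to smoothing. For every $m\ge n$ polynomial in $n$, we obtain a deterministic and decomposable circuit with $\Theta(n)$ variables and size $O(m)$ that cannot be smoothed cheaply, even approximately. Every smooth and decomposable probabilistic circuit with nonnegative parameters and size $o(mn/\log^4 n)$ is at total variation distance $1-o(1)$ from the uniform distribution on its models.
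\end{abstract}

\section{Introduction}

Inference algorithms on circuits usually ask for two properties. Decomposability says that the children of a product mention disjoint sets of variables, and smoothness says that the children of a sum mention the same set. A decomposable circuit with $n$ variables and size $m$ can be made smooth at size $O(mn)$ \citep{Darwiche01}. \citet{Shih19} reduced this to $O(m\cdot\alpha(m,n))$ for structured circuits, where $\alpha$ is the inverse Ackermann function. Their idea was to view smoothing as a semigroup range-sum problem in which the ranges are intervals.

We follow this connection to arbitrary ranges, where the choice of semigroup starts to matter. In any circuit, the variable set of a gate is the union of the variable sets of its children. In a smooth and decomposable circuit, every new variable set is a \emph{disjoint} union of earlier ones. Smoothing therefore has to replace overlapping unions by disjoint ones. In range-sum terms, it moves from an idempotent semigroup such as $(\{0,1\},\vee)$ to the semigroup $(\mathbb N,+)$.

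The cost of this move is known in circuit complexity as the gap between SUM and OR circuits \citep{JuknaSergeev13}. For $n$ ranges on $n$ elements, \citet{Find16} proved that the gap can be a factor $\Omega(\sqrt n/\log^2 n)$. We know of no later improvement. The obstacle is that the standard way to prove near-quadratic lower bounds, by excluding large all-ones submatrices \citep{Nechiporuk69}, applies to both kinds of circuit and so cannot separate them.

Our main result (Sections~\ref{sec:family} and~\ref{sec:lower}) is that the gap can be a factor $\Omega(n/\log^2 n)$. We construct ranges that need only $O(n)$ OR gates but $\Omega(n^2/\log^2 n)$ additions (Theorem~\ref{thm:gap}). No family of $n$ ranges needs more than $O(n^2/\log n)$ additions \citep{Lupanov56,JuknaSergeev13}, so only one logarithmic factor remains. The lower bound survives nonnegative real coefficients and a small constant fraction of errors in every range (Proposition~\ref{prop:robust}).

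Our second result (Section~\ref{sec:smoothing}) uses this robustness to show that approximate smoothing is almost as expensive as exact smoothing (Theorem~\ref{thm:smoothing}). For a suitable input circuit, capturing even one percent of its models, or of the uniform distribution on them, takes a smooth and decomposable circuit of size $\Omega(mn/\log^4 n)$. The output circuit need not resemble the input in any way. As a consequence (Section~\ref{sec:amc}), straight-line programs without subtraction or division cannot bypass this cost in weighted model counting. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case costs. The last two rows concern deterministic and decomposable circuits with $\Theta(n)$ variables and size $O(m)$, where $n\le m\le n^{O(1)}$. All constants in the output are nonnegative.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
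\textbf{Task} & \textbf{Lower bound here} & \textbf{Known upper bound}\\
\midrule
$n$ range sums with $O(n)$-size OR circuits & $\Omega(n^2/\log^2 n)$ & $O(n^2/\log n)$\\
Smoothing within total variation $0.99$ & $\Omega(mn/\log^4 n)$ & $O(mn)$\\
Weighted model counting with $+,\times$ & $\Omega(mn/\log^4 n)$ & $O(mn)$\\
\bottomrule
\end{tabular}
\end{table}

Earlier lower bounds for smoothing restrict the form of the output. \citet{Shih19} prove $\Omega(m\cdot\alpha(m,n))$ for algorithms that keep the gates of the input, and $\Omega(mn)$ when the output must respect the same vtree. \citet{BolligWegener00} treat the case where input and output are ordered binary decision diagrams. Lower bounds for approximating functions or distributions that are hard to represent even without smoothness appear in \citet{Martens14} and \citet{deColnetMengel20}.

Several of our ingredients come from earlier work. \citet{Katz12} used a random low-complexity matrix to separate the OR complexity of a matrix from that of its complement; see also \citet{Sergeev14}. \citet{Find16} used random matrices whose small submatrices are uniformly distributed to separate OR from XOR circuits. We obtain such uniformity by the peeling argument for tabulation hashing \citep{Siegel04,PatrascuThorup12}. Testing a composed function against a composed parity is the generalized discrepancy method of communication complexity \citep{Sherstov11,ShiZhu09}. What we add is a matrix for which this test works on submatrices of only logarithmic side length, and a counting argument that turns the test into a near-quadratic bound for additions alone.

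Section~\ref{sec:background} fixes definitions and Section~\ref{sec:link} states the link between the two problems. The results then follow in the order above, with two proofs deferred to the Appendix.

\section{Background}\label{sec:background}

We begin with range sums. An $m\times n$ Boolean matrix $A$ describes $m$ ranges in $[n]=\{1,\dots,n\}$. We write $A_i^b=\{j:A(i,j)=b\}$ for $b\in\{0,1\}$, and $\bar A$ for the complementary matrix.

\begin{definition}
An \textbf{additive circuit} has $n$ inputs, whose values are the unit vectors of $\mathbb R^n$. Each gate has value $\mu'v'+\mu''v''$, where $v',v''$ are values of earlier nodes and $\mu',\mu''\ge0$. It is a \textbf{SUM circuit} if all coefficients equal $1$. In an \textbf{OR circuit}, each gate instead takes the coordinatewise OR of two earlier nodes. We write $\SUM(A)$ and $\OR(A)$ for the fewest gates needed, in the respective model, for every row of $A$ to be the value of a node.
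\end{definition}

A SUM circuit evaluates the range sums in every commutative semigroup. An OR circuit does so in every idempotent commutative semigroup.

Next we recall the circuits used for inference.

\begin{definition}
A \textbf{circuit} on Boolean variables $\X$ is a rooted acyclic graph with literals or constants at its leaves and with $\oplus$-gates and $\otimes$-gates inside. In a \textbf{logical} circuit the gates are disjunctions and conjunctions. In an \textbf{arithmetic} circuit they are real sums and products, and literals evaluate to $0$ or $1$. The \textbf{size} is the number of edges, and $\vars_g$ is the set of variables at or below $g$.
\end{definition}

\begin{definition}
A circuit is \textbf{decomposable} if the children of each $\otimes$-gate have disjoint variable sets. It is \textbf{smooth} if the children of each $\oplus$-gate have equal variable sets. A logical circuit is \textbf{deterministic} if no assignment satisfies two children of the same $\oplus$-gate.
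\end{definition}

At the cost of a constant factor, each $\otimes$-gate has two children. A \emph{probabilistic circuit} is an arithmetic circuit with nonnegative constants whose values over all assignments sum to $1$. The total variation distance between distributions $P$ and $Q$ is $1-\sum_\x\min(P(\x),Q(\x))$.

Throughout, $K\ge1$ is a fixed integer and $n\le m\le n^K$. Hidden constants may depend on $K$.

\section{Smoothing and Range Sums}\label{sec:link}

\citet{Shih19} turn a sequence of additions into gates of a smooth circuit. We need the opposite direction, which holds for every smooth and decomposable circuit.

\begin{lemma}\label{lem:scopes}
Consider a smooth and decomposable circuit of size $N$ and a set $\X'$ of variables. There is a SUM circuit with inputs indexed by $\X'$ and at most $N$ gates in which the indicator vector of every nonempty set $\vars_g\cap\X'$ is the value of a node.
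\end{lemma}
\begin{proof}
A leaf gives a unit vector or zero. A $\oplus$-gate repeats the vector of any of its children. A $\otimes$-gate adds the vectors of its two children.
\end{proof}

The lemma does not say which variable sets occur, since a smoothing algorithm is free to choose them. In Section~\ref{sec:smoothing} we will be able to prescribe them only approximately. Moreover, both a range and its complement will have to be cheap for the input circuit. We therefore look for a matrix $A$ such that $A$ and $\bar A$ have small OR circuits, while no small additive circuit comes close to many of their rows.

\section{A Hard Family of Ranges}\label{sec:family}

Fix the parameters
\[
w=8K+1,\quad t=w^2,\quad \kappa=2^{-t},\quad \gamma=\kappa/4,\quad
q=\lfloor n^{1/(2w)}\rfloor,\quad s=\lceil 4(K+1)\gamma^{-2}\ln n\rceil .
\]
The first four are constants, and $s=O(\log n)$.

Give each row $i$ a word $r_i\in[q]^t$ and each column $j$ a word $c_j\in[q]^t$. For each coordinate $\ell\in[t]$ take a table $T_\ell:[q]^2\to\{0,1\}$. All symbols and table entries are chosen independently and uniformly. A row and a column determine the pattern
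\[
z(i,j)=\bigl(T_1(r_i[1],c_j[1]),\ \dots,\ T_t(r_i[t],c_j[t])\bigr)\in\{0,1\}^t .
\]
Split the $t$ coordinates into $w$ blocks of size $w$, and let $F(z)=1$ if some block of $z$ consists of ones only. Writing $|z|$ for the number of ones in $z$, we define the hard matrix $A$ and a test matrix $\chi$ by
\[
A(i,j)=F(z(i,j)),\qquad \chi(i,j)=(-1)^{|z(i,j)|}.
\]

Either value of $F$ can be certified by $w$ coordinates, and this will give small OR circuits. On the other hand, $F$ is correlated with the parity of all $t$ coordinates, and that parity looks random on every submatrix of logarithmic side length.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$, the following all hold.
\begin{enumerate}
\item[(i)] For every row $i$ and pattern $z$, the number of columns with $z(i,j)=z$ is $(\kappa+o(1))n$, uniformly in $i$ and $z$.
\item[(ii)] For every set $S$ of $w$ coordinates and every $\beta\in[q]^S$, at most $2n/q^w$ column words agree with $\beta$ on $S$.
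\item[(iii)] The sum of the entries of every $s\times s$ submatrix of $\chi$ has absolute value at most $\gamma s^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:random}. From now on $n$ is large, and the words and tables satisfy the lemma.

Let us compute the correlation of $A$ with $\chi$. Since $w$ is odd, the sum of $(-1)^{|y|}$ over all $y\in\{0,1\}^w$ other than $1^w$ equals $1$. Multiplying over the blocks gives $\sum_{F(z)=0}(-1)^{|z|}=1$, and hence $\sum_{F(z)=1}(-1)^{|z|}=-1$. By (i), for every row $i$ and $b\in\{0,1\}$,
\begin{equation}\label{eq:corr}
\sum_{j\in A_i^b}\chi(i,j)=\bigl((-1)^b\kappa+o(1)\bigr)\,n .
\end{equation}
In particular, $|A_i^b|>\gamma n$.

\begin{lemma}\label{lem:or}
For each $b\in\{0,1\}$, the sets $A_1^b,\dots,A_m^b$ are computed by three levels of OR gates of unbounded fan-in with $O(m)$ wires in total. From the inputs upward, the fan-ins on the three levels are at most $2n/q^w$, $q^w$ and $w^w$.
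\end{lemma}
\begin{proof}
The condition $F(z)=b$ is a disjunction of at most $w^w$ terms, each of which fixes $w$ coordinates. For $b=1$ a term sets one block to ones. For $b=0$ it sets one coordinate of each block to zero.

Take a term, with coordinate set $S$. For each $\beta\in[q]^S$, a first-level gate collects the columns whose words agree with $\beta$ on $S$. For each $\beta'\in[q]^S$, a second-level gate collects those first-level gates $\beta$ for which the bits $T_\ell(\beta'[\ell],\beta[\ell])$, $\ell\in S$, satisfy the term. The third-level gate of row $i$ collects, from each term, the second-level gate that agrees with $r_i$. It computes $A_i^b$. Gates that compute the empty set are deleted.

There are at most $w^w(n+q^{2w}+m)=O(m)$ wires, and the first fan-in bound is (ii).
\end{proof}

\section{Lower Bound for Range Sums}\label{sec:lower}

A small additive circuit expresses its output as a sum of nonnegative rank-one matrices, with most of the weight on matrices that are spread over at least $s$ rows and $s$ columns. These are almost orthogonal to $\chi$, in conflict with~\eqref{eq:corr}. The argument adds up correlations, so it does not apply to the overlapping pieces of an OR circuit.

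\begin{proposition}\label{prop:robust}
Fix $b\in\{0,1\}$ and an additive circuit with $N$ gates. Let $I$ be the set of rows $i$ for which some node has a value in $[0,1]^n$ within $\ell_1$-distance $\gamma n$ of the indicator vector of $A_i^b$. Then
\[
|I|\le \frac{3s^2N}{\kappa n}=O\!\left(\frac{N\log^2 n}{n}\right).
\]
\end{proposition}
\begin{proof}
Choose one such node for each $i\in I$, and let $B\in[0,1]^{I\times n}$ have their values as its rows. These values are nonzero because $|A_i^b|>\gamma n$. Restrict $\chi$ to the rows in $I$. By~\eqref{eq:corr},
\begin{equation}\label{eq:large}
|\langle B,\chi\rangle|\ge(\kappa-\gamma-o(1))\,|I|\,n .
\end{equation}

Discard nodes of value zero, and let $v_g$ be the value of node $g$ scaled so that its largest entry is $1$. For a gate with children $g',g''$ we have $v_g=\mu'v_{g'}+\mu''v_{g''}$ for some $\mu',\mu''\ge0$, where the term of a discarded child is omitted. All these vectors are nonnegative with largest entry $1$, so $\mu',\mu''\le1$.

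We maintain nonnegative vectors $u_g\in\mathbb R^I$ such that
\begin{equation}\label{eq:rep}
B=\sum_g u_g\,v_g^{\mathsf T}.
\end{equation}
Initially each row is represented at its chosen node, so $\sum_g\|u_g\|_1\le|I|$. Now visit each gate once, with parents before children. If $\|u_g\|_1<s$, add $\mu'u_g$ to $u_{g'}$, add $\mu''u_g$ to $u_{g''}$, and set $u_g=0$. Otherwise do nothing. Each step preserves~\eqref{eq:rep} and increases $\sum_g\|u_g\|_1$ by at most $s$. At the end,
\[
\sum_g\|u_g\|_1\le|I|+sN,
\]
and every gate has $u_g=0$ or $\|u_g\|_1\ge s$. Also, all entries of $u_g$ are at most $1$, because the terms of~\eqref{eq:rep} are nonnegative, $v_g$ has an entry $1$, and $B$ has entries at most $1$.

The terms of~\eqref{eq:rep} with $\|v_g\|_1<s$, which include all inputs, contribute at most $s(|I|+sN)$ to $|\langle B,\chi\rangle|$.

Every other nonzero term has $\|u_g\|_1\ge s$ and $\|v_g\|_1\ge s$. The vector $s\,u_g/\|u_g\|_1$ then has entries in $[0,1]$ that sum to $s$. It is therefore a convex combination of indicator vectors of $s$-element sets, and the same is true of $s\,v_g/\|v_g\|_1$. By Lemma~\ref{lem:random}(iii),
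\[
|u_g^{\mathsf T}\chi\,v_g|\le\gamma\,\|u_g\|_1\|v_g\|_1 .
\]
The sum of $\|u_g\|_1\|v_g\|_1$ over all $g$ is the sum of the entries of $B$, which is at most $|I|n$. Altogether,
\[
|\langle B,\chi\rangle|\le\gamma|I|n+s|I|+s^2N .
\]
Comparing with~\eqref{eq:large}, and using $\gamma=\kappa/4$ and $s=o(n)$, we get $s^2N\ge(\kappa/2-o(1))|I|n\ge\kappa|I|n/3$.
\end{proof}

Applying the proposition to a circuit that computes all rows exactly, and combining it with Lemma~\ref{lem:or}, gives our main theorem.

\begin{theorem}\label{thm:gap}
Fix $K$. For all large $n$ and all $n\le m\le n^K$, there is an $m\times n$ Boolean matrix $A$ with
\[
\OR(A),\ \OR(\bar A)=O(m)\qquad\text{and}\qquad
\SUM(A),\ \SUM(\bar A)=\Omega\!\left(\frac{mn}{\log^2 n}\right).
\]
The lower bound holds for additive circuits with arbitrary nonnegative coefficients. In particular, there are $n\times n$ matrices with $\SUM(A)/\OR(A)=\Omega(n/\log^2 n)$.
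\end{theorem}

\section{Lower Bound for Approximate Smoothing}\label{sec:smoothing}

We now build a decomposable circuit from the hard matrix. Any smooth circuit that approximates it will have to use variable sets close to many of the ranges.

\begin{theorem}\label{thm:smoothing}
Fix $K$. There is a constant $C$ such that, for all large $n$ and all $n\le m\le n^K$, some deterministic and decomposable circuit of size $O(m)$ on a set $\X$ of $\Theta(n)$ variables has the following property. Let $f$ be its set of models and $P$ the uniform distribution on $f$. Let $h$ be any smooth and decomposable circuit of size $N$ that mentions all of $\X$, and put
\[
\delta=\frac{C\,N\log^4 n}{mn}.
\]
\begin{enumerate}
\item[(a)] If $h$ is a logical circuit whose models all lie in $f$, then it has at most $\delta|f|$ models.
\item[(b)] If $h$ is a probabilistic circuit, then its total variation distance from $P$ is at least $1-\delta$.
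\item[(c)] Suppose that $h$ has arbitrary real constants and computes the indicator function of $f$. Let $h^+$ be $h$ with every constant replaced by its absolute value. If $\sum_\x h^+(\x)\le n^K|f|$, then $\delta\ge1$.
\end{enumerate}
\end{theorem}

Variables missing at the root can be supplied with $O(n)$ edges. So (a) shows in particular that exact smoothing needs size $\Omega(mn/\log^4 n)$. Part (c) extends this to negative constants, provided that the cancellation is polynomially bounded. The rest of this section proves the theorem.

\paragraph{The input circuit.}
Let $n_0=\lceil n/\log n\rceil$, and let $m_0$ be the least power of two that is at least $\max(n_0,m/\log n)$. Then $n_0\le m_0\le n_0^{K+1}$. In this section $A$ is the $m_0\times n_0$ matrix of Section~\ref{sec:family} built with exponent $K+1$, and $w$ and $\gamma$ are the corresponding constants.

We first make the networks of Lemma~\ref{lem:or} deterministic. Give each of the three levels its own $O(\log n)$ \emph{selector} bits. Replace a gate of fan-in $\varphi$ by a complete decision tree on the first $\lceil\log_2\varphi\rceil$ bits of its level, with every child of the gate placed at one or more leaves. The size remains $O(m_0)$. A setting $\sigma$ of the selectors now leads from row $i$ to a single column $\pick^b(i,\sigma)\in A_i^b$. Each child is followed with probability at least $1/(2\varphi)$, so for uniform $\sigma$,
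\begin{equation}\label{eq:pick}
\Pr[\pick^b(i,\sigma)=j]\ge\lambda/n_0\quad\text{for all }j\in A_i^b,
\qquad\text{where }\lambda=1/(16w^w).
\end{equation}

Next we need an expander. There is $\eta_0>0$ such that, for all large even $k$, some $3$-regular graph $H$ on $k$ vertices has at least $\eta_0|S|$ edges leaving each set $S$ of at most $k/2$ vertices \citep{Bollobas88}. Put $\eta=\eta_0/15$. By greedy selection, every set of between $k/3$ and $2k/3$ vertices is joined to its complement by a matching of at least $\eta k$ edges. Choose an even $k=\Theta(\log n)$ with
\begin{equation}\label{eq:k}
(1-\lambda\gamma/4)^{\eta k/2}\le\rho^2,\qquad\text{where }\rho=n^{-2K-1}.
\end{equation}

Call the two ends of an edge $e$ of $H$ the ends $(e,0)$ and $(e,1)$. The set $\X$ consists of:
\begin{itemize}
\item $\log_2 m_0$ \emph{row bits}, which name a row $i$;
\item separate selector bits $\sigma_{e,b}$ for each end;
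\item a variable $y_p$ for each vertex $p$, forming a set $\mathbf Y$;
\item a set $\X_e=\{x_{e,1},\dots,x_{e,n_0}\}$ for each edge.
\end{itemize}
Thus $|\X|=\Theta(kn_0)=\Theta(n)$. An assignment belongs to $f$ when
\begin{equation}\label{eq:f}
x_{e,\,\pick^b(i,\sigma_{e,b})}=y_p\qquad\text{for every vertex $p$ and every end $(e,b)$ at $p$.}
\end{equation}

To compute $f$, take for each end $(e,b)$ and each $a\in\{0,1\}$ a copy of the decision network for the sets $A_i^b$. It uses the selectors $\sigma_{e,b}$ and has the literal ``$x_{e,j}=a$'' at input $j$. Write $D^a_{e,b,i}$ for its output at row $i$. A decision tree on the row bits leads to the gates
\[
\bigotimes_{p}\ \bigoplus_{a\in\{0,1\}}\Bigl([y_p=a]\otimes\bigotimes_{(e,b)\text{ at }p}D^a_{e,b,i}\Bigr).
\]
Every $\oplus$-gate is a decision on one variable, so the circuit is deterministic. The gate $D^a_{e,b,i}$ mentions only $\sigma_{e,b}$ and variables $x_{e,j}$ with $j\in A_i^b$. Since $A_i^0$ and $A_i^1$ are disjoint, the circuit is decomposable. Its size is $O(km_0)=O(m)$.

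Let $\tau$ denote a setting of the row bits and all selectors. Given $\tau$, condition~\eqref{eq:f} ties each $y_p$ to three other variables. We call these four variables the \emph{cluster} of $p$. The clusters are disjoint, and the only constraint is that each cluster is constant. Every $\tau$ therefore has the same number of models, so $\tau$ is uniform under $P$.

\paragraph{Products have little overlap with split clusters.}
For $U\subseteq\X$, a \emph{$U$-product} is a function $Q(\x)=Q'(\x_U)\,Q''(\x_{\X\setminus U})$ with $Q',Q''\ge0$. Its \emph{mass} is $\sum_\x Q(\x)$. We use the following standard decomposition \citep{Martens14,Bova16}.

\begin{lemma}\label{lem:decomp}
A smooth and decomposable arithmetic circuit of size $N$ that has nonnegative constants and mentions all of $\X$ computes a sum of at most $2N$ functions. Each is a $\vars_g$-product for some gate $g$ with $k/3\le|\vars_g\cap\mathbf Y|\le2k/3$.
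\end{lemma}
\begin{proof}
Maintain an expression for the output as a sum of terms, each a gate $g$ times a nonnegative function of $\X\setminus\vars_g$. Start with the root, and expand any gate that mentions more than $2k/3$ variables of $\mathbf Y$. Replace a $\oplus$-gate by its children, which have the same variable set. At a $\otimes$-gate, keep a child with at least half of these variables and move the other child into the multiplier. When no expansion applies, collect the terms that have the same gate. There are at most $N+1\le2N$ nodes.
\end{proof}

Let $d(U,\tau)$ be the number of clusters that have variables both inside and outside $U$.

\begin{lemma}\label{lem:overlap}
Let $Q$ be a $U$-product of mass at most $1$, and let $E$ be a set of settings $\tau$. Then
\[
\sum_{\x:\ \tau(\x)\in E}\sqrt{P(\x)Q(\x)}\ \le\ \Bigl(\sum_{\tau\in E}P(\tau)\,2^{-d(U,\tau)}\Bigr)^{1/2}.
\]
\end{lemma}
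\begin{proof}
Fix $\tau$ with positive mass $Q(\tau)$, and put $d=d(U,\tau)$. Conditioned on $\tau$, the function $Q$ becomes a product $Q_1\times Q_2$ of distributions on the remaining variables inside and outside $U$. Let $P_\tau$ be $P$ conditioned on $\tau$.

For each choice $a\in\{0,1\}^d$ of values for the split clusters, the corresponding models form a rectangle $R_a\times R'_a$ of $P_\tau$-mass $2^{-d}$. Both sides determine $a$, so the sets $R_a$ are pairwise disjoint, and so are the sets $R'_a$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum\sqrt{P_\tau\cdot(Q_1\times Q_2)}\ \le\ \sum_a\sqrt{2^{-d}\,Q_1(R_a)\,Q_2(R'_a)}\ \le\ 2^{-d/2}.
\]
The left side of the lemma is thus at most $\sum_{\tau\in E}\sqrt{P(\tau)2^{-d(U,\tau)}}\sqrt{Q(\tau)}$. Apply Cauchy--Schwarz once more.
\end{proof}

\paragraph{For most rows, many clusters are split.}
Fix the circuit $h$. Say that an edge $e$ \emph{fits} row $i$ if some gate $g$ of $h$ has $\vars_g\cap\X_e$, viewed as a set of columns, within Hamming distance $\gamma n_0$ of $A_i^0$ or $A_i^1$. Such a set is nonempty. By Lemma~\ref{lem:scopes} and Proposition~\ref{prop:robust}, each edge fits $O(N\log^2 n/n_0)$ rows.

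Call a row \emph{served} if at least $\eta k/2$ edges fit it. Since $H$ has $3k/2$ edges, there are $O(N\log^2 n/n_0)$ served rows. Let $E$ be the event that the row bits name a row that is not served. Then
\begin{equation}\label{eq:served}
1-P(E)=O\!\left(\frac{N\log^2 n}{m_0n_0}\right)=O\!\left(\frac{N\log^4 n}{mn}\right).
\end{equation}

\begin{lemma}\label{lem:small}
Let $g$ be a gate of $h$ with $k/3\le|\vars_g\cap\mathbf Y|\le2k/3$. Every $\vars_g$-product $Q$ of mass at most $1$ satisfies $\sum_{\x\in E}\sqrt{P(\x)Q(\x)}\le\rho$.
\end{lemma}
\begin{proof}
Put $U=\vars_g$ and fix a row $i$ that is not served. There is a matching of at least $\eta k$ edges between the vertices with $y_p\in U$ and the other vertices. At least $\eta k/2$ of these edges do not fit $i$.

Take such an edge $e$. Let its end $(e,b)$ be at $p$ and its other end at $p'$, where $y_p\in U$ and $y_{p'}\notin U$. The set $U\cap\X_e$ differs from $A_i^b$ in more than $\gamma n_0$ columns. So it either misses at least $\gamma n_0/2$ columns of $A_i^b$ or contains at least $\gamma n_0/2$ columns of $A_i^{1-b}$. By~\eqref{eq:pick}, with probability at least $\lambda\gamma/2$ over the selectors of $e$, the variable picked for $p$ lies outside $U$ or the variable picked for $p'$ lies inside $U$. In that case the cluster of $p$ or of $p'$ is split.

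Different edges of the matching use independent selectors and concern different clusters. Conditioned on the row $i$, we therefore have
\[
\mathbb E\bigl[2^{-d(U,\tau)}\bigr]\le(1-\lambda\gamma/4)^{\eta k/2}\le\rho^2
\]
by~\eqref{eq:k}. Lemma~\ref{lem:overlap} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothing}]
We have $2N\rho\,n^{K/2}\le2N/(mn)$. By~\eqref{eq:served} we can thus choose $C$ so that
\begin{equation}\label{eq:delta}
1-P(E)+2N\rho\,n^{K/2}\le\delta .
\end{equation}

\textbf{(a)} Read $h$ as an arithmetic circuit. Its models are the assignments on which it is positive. By Lemma~\ref{lem:decomp} they form a union of at most $2N$ rectangles $R\subseteq f$, namely the supports of the products. For each rectangle, $\mathbf 1_R/|f|$ is a product of mass at most $1$ that agrees with $P$ on $R$. Lemma~\ref{lem:small} gives $P(R\cap E)\le\rho$. Hence the models of $h$ have $P$-mass at most $1-P(E)+2N\rho\le\delta$.

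\textbf{(b)} Write $h=\sum_g Q_g$ as in Lemma~\ref{lem:decomp}. Each $Q_g$ has mass at most $1$, and pointwise
\[
\min(P,h)\le\sqrt{Ph}\le\sum_g\sqrt{PQ_g}.
\]
We use this bound on $E$, and $\min(P,h)\le P$ outside $E$. Lemma~\ref{lem:small} then gives $\sum_\x\min(P(\x),h(\x))\le1-P(E)+2N\rho\le\delta$.

\textbf{(c)} The circuit $h^+$ has the same variable sets as $h$, and $h^+\ge|h|$ pointwise. So $Q=h^+/(n^K|f|)$ has mass at most $1$ and satisfies $P\le n^KQ$. Decomposing $Q$ as in (b), we obtain
\[
P(E)\le n^{K/2}\sum_{\x\in E}\sqrt{P(\x)Q(\x)}\le2N\rho\,n^{K/2}.
\]
By~\eqref{eq:delta}, $\delta\ge1$.
\end{proof}

\section{On Bypassing Smoothing}\label{sec:amc}

Smoothing is usually a step toward the weighted model count
\[
W_f=\sum_{\x\in f}\ \prod_{\text{literals }x\text{ of }\x}\omega(x),
\]
or toward All-Marginals, the list of its partial derivatives with respect to the literal weights $\omega$. If the weights are positive and division is available, a deterministic and decomposable circuit gives $W_f$ in $O(m)$ operations without smoothing. One normalizes the two weights of each variable to have sum $1$, evaluates the circuit, and multiplies by the normalizing factors \citep{Kimmig17}. \citet{Shih19} observe that no such shortcut is known over a general semiring. For straight-line programs, none exists.

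\begin{corollary}\label{cor:amc}
Let $f$ be as in Theorem~\ref{thm:smoothing}. Every straight-line program that uses $+$, $\times$ and nonnegative constants to compute the polynomial $W_f$, or all of its partial derivatives, has $\Omega(mn/\log^4 n)$ operations.
\end{corollary}

The program may be chosen with full knowledge of $f$, and no structural condition is imposed on it. The short proof is in Appendix~\ref{app:amc}.

\section{Conclusion}

Requiring disjoint pieces can raise the cost of $n$ range sums from linear to within a logarithmic factor of the maximum for any family of ranges. Because the bound is robust, it carries over to smoothing. For inputs of polynomial size and outputs with nonnegative constants, the classical $O(mn)$ construction is optimal up to polylogarithmic factors, even when a large error is allowed. Near-linear smoothing thus needs an assumption on the input, such as structuredness.

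Our matrices are random rather than explicit, and the hidden constants are far too large for experiments. We do not know whether the true gap between SUM and OR circuits is nearer to $n/\log^2 n$ or to $n/\log n$. The smoothing bound does not cover outputs with unbounded cancellation, or inputs restricted to read-once branching programs.

\appendix

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

\textbf{(i)} By Hoeffding's inequality, with probability $1-o(1)$ each of the $tq$ rows of the tables has a fraction of ones within $q^{-1/3}$ of $1/2$. Fix such tables and all row words. For a given $i$, the patterns $z(i,1),\dots,z(i,n)$ are independent. Each has independent coordinates, so it takes any given value with probability $\kappa+O(q^{-1/3})$. The count for a given pattern deviates from its mean by more than $n^{2/3}$ with probability at most $2\exp(-2n^{1/3})$. Take a union bound over the $m2^t$ choices of row and pattern.

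\textbf{(ii)} Each count is binomial with mean $n/q^w\ge\sqrt n$. By the Chernoff bound it exceeds twice its mean with probability at most $\exp(-\sqrt n/3)$. There are at most $2^t\sqrt n$ counts.

\textbf{(iii)} We first show that, with probability $1-o(1)$, every nonempty set of at most $s$ rows contains a row whose symbol is unique within the set in more than $t/2$ coordinates.

Suppose that a set of $u\le s$ rows has no such row. Then at least $tu/2$ of its $tu$ symbol occurrences are shared with another row in the same coordinate. Reveal the words one at a time. At least half of these occurrences, hence at least $tu/4$, repeat a symbol already seen in their coordinate. Whatever has been revealed before, a given occurrence is such a repeat with probability at most $s/q$. Summing over the sets of rows and the positions of the repeats, the failure probability is at most
\[
\sum_{u=1}^{s}\Bigl(n^K\,2^t\,(s/q)^{t/4}\Bigr)^{u}.
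\]
This is $o(1)$, since $q^{t/4}=\Theta(n^{w/8})=\Theta(n^{K+1/8})$ and $s=O(\log n)$. The same argument applies to the columns. Fix row and column words with this property; the tables are still uniformly random.

Consider any $s$ rows and $s$ columns. Order the rows from last to first by repeatedly removing a row of the kind just found. Each row then has more than $t/2$ \emph{fresh} coordinates, in which its symbol differs from those of all earlier rows. Order the columns in the same way.

For each entry $(i,j)$ of the submatrix, some coordinate $\ell$ is fresh for both $i$ and $j$. An entry $(i',j')$ can use the table cell $T_\ell(r_i[\ell],c_j[\ell])$ only if $i'$ is not earlier than $i$ and $j'$ is not earlier than $j$. So no lexicographically earlier entry depends on this cell, while flipping the cell flips $\chi(i,j)$. It follows that the $s^2$ entries of the submatrix are independent uniform signs.

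By Hoeffding's inequality, their sum exceeds $\gamma s^2$ in absolute value with probability at most
\[
2\exp(-\gamma^2s^2/2)\le2\,n^{-2(K+1)s}.
\]
There are at most $n^{(K+1)s}$ submatrices, and a union bound completes the proof. \qed

\section{Proof of Corollary~\ref{cor:amc}}\label{app:amc}

For any variable $x$ we have
\[
W_f=\omega(x)\frac{\partial W_f}{\partial\omega(x)}+\omega(\neg x)\frac{\partial W_f}{\partial\omega(\neg x)},
\]
so it suffices to consider a program for $W_f$. We use the known fact that a monotone circuit for such a polynomial is automatically smooth and decomposable \citep[see][]{Martens14}, and include the argument.

Eliminate the gates that compute the zero polynomial, and then those that do not feed the output. Fix a remaining gate $g$ and a path from it to the output. At each product on the path, choose a monomial of the other operand, and let $M$ be the product of these monomials. Nothing cancels, so $MM'$ is a monomial of $W_f$ for every monomial $M'$ of $g$.

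Each monomial of $W_f$ contains exactly one literal weight for each variable. Hence there is a set $U_g$ of variables such that every monomial of $g$ consists of exactly one literal weight for each variable of $U_g$. The children of a sum therefore have equal sets, and the children of a product have disjoint sets. By induction, $U_g=\vars_g$.

Replace each weight by its literal. The result is a smooth and decomposable circuit with nonnegative constants that mentions all of $\X$ and computes the indicator function of $f$. It equals its own absolute-value version, so Theorem~\ref{thm:smoothing}(c) shows that its size is $\Omega(mn/\log^4 n)$. \qed

\end{document}
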